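# Sharp Stability of the Optimal Embedding in Weighted Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vock, Duchesnay and Dufumier showed that the weighted InfoNCE loss reaches its entropic lower bound exactly at the solutions of a distance geometry problem. For $n$ samples in dimension $q$, they proved uniqueness of the solution when $n>2q+4$ and the target has low rank. We remove the rank hypothesis, lower the threshold to its optimal value $n\ge q+2$, and replace uniqueness by sharp inequalities that hold for every embedding. If the loss exceeds the bound by a small amount $\Delta$, the worst-case Procrustes error has order $\Delta$ when $q$ equals the label dimension $\ell$, and order $\sqrt{\Delta(q-\ell)(n-1-\ell)/(n-1-q)}$ otherwise. Our main result concerns labels spread over a cube or a sphere, with $q=\ell$. There the Procrustes similarity satisfies $1-r^2_{\rm Proc}\le C\Delta$, with $C$ independent of the sample size and of the bandwidth or temperature. On the cube, one spare dimension destroys this uniformity, and we determine the exact rate.

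## 1 Introduction

Weighted contrastive objectives such as $y$-Aware [2] and $\mathbb X$-CLR [3] turn labels into pairwise weights, which an embedding is trained to reproduce. Vock et al. [1] identified the embeddings that do so perfectly: they solve a Distance Geometry Problem (DGP). Their Euclidean and Spherical DGP theorems decide existence and prove uniqueness for $n>2q+3$ and $n>2q+4$ respectively, under a rank condition on the target.

These theorems apply only when the loss equals its lower bound. Training does not reach that value exactly, and a slight perturbation of the weights can make it unattainable. The authors of [1] also caution that a small loss gap need not place the embedding near the optimum. We therefore ask: *how far from the target geometry can an embedding be, given its loss?*

The question is hardest at small bandwidth or low temperature. Almost all weights are then exponentially small, and the loss measures accurately only the distances between near neighbours. Folding the label set preserves most of these distances. We show that the softmax denominator detects folds, and that this yields a global estimate with no loss in the bandwidth.

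Our contributions are as follows.

- We prove both DGP theorems of [1] for all positive symmetric weights and all $n\ge q+2$, and show that this threshold is optimal (Theorem 3.1).
- We determine the largest Procrustes error compatible with a given small gap, up to factors independent of $n$ and $q$ (Theorem 3.3).
- For well-spread labels and $q=\ell$, we prove a linear bound that is also uniform in the bandwidth or temperature (Theorem 3.5). For $q>\ell$ we find the exact polynomial dependence on the bandwidth on the cube (Theorem 3.6).
- We locate the minimizers for nearly realizable weights, and show that the optimal $y$-Aware gap has order $\tau^2$ (Corollaries 3.7 and 3.8).

## 2 Related Work

**Distance geometry.** The closest work is [1], whose framework we use. Theorem 3.1 combines it with Lingoes' classical treatment of the additive constant [4]. Arias-Castro, Javanmard and Pelletier [5] bound the Procrustes error by the error on the Gram matrix. Our Lemma B.2 is a variant of that bound which tolerates gross errors. Localization from noisy local distances is studied in [6, 7]. In our problem the distances are also subject to an unknown shift, and large errors are penalized only linearly.

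**Identifiability.** Zimmermann et al. [8] proved that exact population minimizers of InfoNCE recover spherical latents. For general softmax models, Nielsen et al. [9] showed that a small Kullback–Leibler divergence does not force similar representations. The later positive bound of [10] degrades with the inverse of the smallest softmax probability, which in our setting is exponentially large in $1/\tau$. Alzahrani [11] uses the excess loss to certify neighbour rankings.

**Geometric rigidity.** Friesecke, James and Müller [12] proved that a map whose gradient is close to $SO_\ell$ is close to a single rotation. Their estimate has been extended to manifolds [13] and applied to representation learning with nearly isometric diffeomorphisms [14]. It fails for $O_\ell$, because of folds. Multiwell versions such as [15] add a penalty on second derivatives, whereas our Lemma C.1 penalizes non-injectivity. Its proof borrows two known ideas: expressing injectivity through the area formula [16], and the rigidity of volume-preserving 1-Lipschitz maps (see [17]). Continuum energies for the related SNE losses are derived in [18].

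To our knowledge, no earlier bound of the Procrustes error by the InfoNCE gap is uniform in the temperature.

## 3 Stability Analysis of Weighted Contrastive Learning

### 3.1 Loss gap and Procrustes error

**Problem setup.** Let $D=(d_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal, and let $w_{ij}=e^{-d_{ij}}$. For an embedding $Z=(z_1,\dots,z_n)$ in $\mathbb R^q$ and $i\ne j$, put

$$p_{ij}=\frac{w_{ij}}{\sum_{k\ne i}w_{ik}},\qquad \pi_{ij}=\frac{e^{-\|z_i-z_j\|^2}}{\sum_{k\ne i}e^{-\|z_i-z_k\|^2}}.$$

The $w$-InfoNCE loss is $-\frac1n\sum_{i\ne j}p_{ij}\log\pi_{ij}$. Its excess over the entropic lower bound is the *gap*

$$\Delta(Z)=\frac1n\sum_i g_i,\qquad g_i=\sum_{j\ne i}p_{ij}\log\frac{p_{ij}}{\pi_{ij}}\ge0 .$$

This is the *Euclidean* setting. On the sphere of radius $\rho=1/\sqrt{2\tau}$ centred at the origin, $\cos(z_i,z_j)/\tau=1/\tau-\|z_i-z_j\|^2$. The *spherical* setting, with cosine similarity at temperature $\tau$, is thus the restriction of the same loss to that sphere.

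When labels $y_1,\dots,y_n\in\mathbb R^\ell$ are given, we take $d_{ij}=\|y_i-y_j\|^2$ and assume $1\le\ell\le q$. The *Procrustes error* is

$$\operatorname{Err}(Z)=\min_T\frac1n\sum_i\|z_i-Ty_i\|^2,$$

where $T$ ranges over affine isometric embeddings $\mathbb R^\ell\to\mathbb R^q$. The Procrustes similarity of [1] is $r^2_{\rm Proc}=1-\operatorname{Err}(Z)/\operatorname{Var}Y$, where $\operatorname{Var}Y$ is the trace of the empirical covariance of the labels.

### 3.2 The exact problem

Let $E_n$ be the all-ones matrix and $J=I_n-E_n/n$. A Euclidean distance matrix (EDM) is the matrix of squared distances of a point set. Its *embedding dimension* is the dimension of the affine span of the points. It is *spherical* if they lie on a sphere, and its *radius*, possibly zero, is the least radius of such a sphere.

Let $\beta$ be the least eigenvalue of $-\frac12JDJ$ on $\mathbf 1^\perp$. Write its multiplicity as $n-1-r$, and set $D^\circ=D-2\beta(E_n-I_n)$.

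**Theorem 3.1 (Exact DGP).** *The matrix $D^\circ$ is an EDM of embedding dimension $r$. If $n\ge q+2$, then $\Delta(Z)=0$ iff $Z$ realizes $D^\circ$, and such a $Z$ is unique up to isometry. It exists*

1. *in the Euclidean setting, iff $r\le q$;*
2. *in the spherical setting, iff $r\le q$ and $D^\circ$ is spherical of radius at most $\rho$, with equality if $r=q$.*

*If $2\le n\le q+1$, uniqueness fails for every $D$ in the Euclidean setting, and for $D=0$ in the spherical setting.*

The proof is in Appendix A. Under the hypotheses of [1], zero is an eigenvalue on $\mathbf 1^\perp$ of multiplicity greater than $q$. Then $r\le q$ forces $\beta=0$ and $D^\circ=D$, which recovers both of their DGP theorems.

### 3.3 Stability for arbitrary labels

By Theorem 3.1, every non-constant weighting that attains the bound comes from labels, up to a common factor.

**Definition 3.2.** Labels are *$(M,\lambda)$-regular* if $\|y_i-y_j\|^2\le M$ for all $i,j$ and their empirical covariance is at least $\lambda I_\ell$, with $\lambda>0$.

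Any labels are regular in their own affine span, for some $M$ and $\lambda$. Regularity implies $\ell\le M/\lambda$.

**Theorem 3.3 (Stable DGP).** *Let the labels be $(M,\lambda)$-regular, let $n\ge q+2$, and set*

$$\kappa=\frac{(q-\ell)(n-1-\ell)}{n-1-q}.$$

*There is $C=C(M,\lambda)$ such that every embedding, Euclidean or spherical, satisfies*

$$\operatorname{Err}(Z)\le C\Big(\sqrt{\kappa\,\Delta(Z)}+(1+\kappa)\Delta(Z)\Big).$$

*Conversely, for all such labels and every $0<\delta\le1/(1+\kappa)$, some Euclidean embedding has $\Delta(Z)\le\delta$ and $\operatorname{Err}(Z)\ge C^{-1}\big(\sqrt{\kappa\delta}+(1+\kappa)\delta\big)$.*

The proof is in Appendix B. The theorem covers Soft SupCon, whose labels are the vertices of a regular simplex. It also covers $\mathbb X$-CLR with label temperature $\tau'$, whose labels lie on the sphere of radius $1/\sqrt{2\tau'}$.

### 3.4 Stability at every bandwidth and temperature

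The constant in our proof of Theorem 3.3 grows exponentially with $M$. We now remove this dependence for labels that fill a region. We keep the kernel fixed and enlarge the region, so that its size $L$ is the inverse bandwidth.

**Definition 3.4.** Let $\mathcal M$ be the cube $[0,L]^\ell$, or the sphere $L\,\mathbb S^{\ell-1}$ with $\ell\ge2$. Labels in $\mathcal M$ are *$\Lambda$-spread* if, for some integer $m\ge1$, every closed unit ball centred on $\mathcal M$ contains between $m$ and $\Lambda m$ of them.

The value $m=1$ is allowed, so each sample may have a bounded number of effective neighbours.

**Theorem 3.5 (Uniform stability).** *There are $C$ and $L_0$, depending only on $\ell$ and $\Lambda$, with the following property. Let $q=\ell$ and $L\ge L_0$, and let the labels be $\Lambda$-spread on $\mathcal M$. Use the Euclidean setting if $\mathcal M$ is the cube, and the spherical setting with $\rho=L$ if it is the sphere. Then every embedding satisfies*

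$$1-r^2_{\rm Proc}\le C\,\Delta(Z).$$

*Conversely, for every $0<\delta\le1$, some embedding has $\Delta(Z)\le\delta$ and $1-r^2_{\rm Proc}\ge\delta/C$.*

The spherical case is $\mathbb X$-CLR with $\tau=\tau'=1/(2L^2)$. No smoothness, injectivity or orientation is assumed of the embedding.

**Theorem 3.6 (Spare dimensions).** *There are $C$ and $L_0$, depending only on $\ell$ and $\Lambda$, with the following property. Let the labels be $\Lambda$-spread on $[0,L]^\ell$, with $L\ge L_0$ and $\ell<q\le m$. Then every embedding satisfies*

$$\operatorname{Err}(Z)\le C\Big((L^4+\sqrt q)\sqrt{\Delta(Z)}+(L^4+q)\Delta(Z)\Big).$$

*Conversely, for every $0<\delta\le1/(L^4+q)$, some Euclidean embedding has $\Delta(Z)\le\delta$ and $\operatorname{Err}(Z)\ge C^{-1}(L^4+\sqrt q)\sqrt\delta$.*

Both theorems are proved in Appendix C. The term $L^4$ comes from rolling the cube around a cylinder, and the term $\sqrt q$ from noise in the unused coordinates.

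**Practical implications.** When $q=\ell$, the gap certifies the geometry equally well at all small bandwidths. When $q=\ell+1$, a gap of order $L^{-4}$ is compatible with $r^2_{\rm Proc}$ bounded away from 1, since $\operatorname{Var}Y$ has order $L^2$.

### 3.5 Weights that cannot be realized

Stability also locates minimizers that do not attain the bound. The proofs are in Appendix D.

**Corollary 3.7 (Perturbed weights).** *Suppose that some embedding has zero gap for $w$. Let $w'_{ij}=w_{ij}e^{\xi_{ij}}$, where $|\xi_{ij}|\le s\le1$ and $\xi$ need not be symmetric. If $Z$ minimizes the $w'$-InfoNCE loss to within $\delta$, then its gap for $w$ is at most an absolute constant times $\delta+s^2$. In the setting of Theorem 3.5, it follows that $1-r^2_{\rm Proc}\le C(\delta+s^2)$.*

Let $\sigma^2$ be the mean squared residual of the best affine fit of $\|y_i\|^2$ as a function of $y_i$. It vanishes iff the labels lie on a sphere. It is shown in [1] that the $y$-Aware gap cannot vanish when $\sigma>0$. We obtain its order in $\tau$.

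**Corollary 3.8 ($y$-Aware).** *Let the labels be $(M,\lambda)$-regular, with $q>\ell$, $n\ge2q+2$ and $\tau\le\min(1,1/(2M))$. In the spherical setting,*

$$C^{-1}\sigma^4\tau^2\le\min_Z\Delta(Z)\le C\tau^2,$$

*and every minimizer has $\operatorname{Err}(Z)\le C(\sqrt q\,\tau+q\tau^2)$, where $C=C(M,\lambda)$.*

## 4 Discussion and Open Problems

The uniqueness theorems of [1] are the case $\Delta=0$ of inequalities that hold for all embeddings. The rate in these inequalities is linear when the latent and label dimensions agree, and becomes a square root as soon as there is a spare dimension.

**Limitations.** The results concern the embedded sample, and we do not address optimization or generalization. The constant in Theorem 3.5 relies on a compactness argument and is not explicit. On the sphere with $q>\ell$ we have only Theorem 3.3, and the sharp dependence on the temperature in that case remains open.

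## Appendix A. The exact problem

We use Schoenberg's criterion [19]. A symmetric matrix $D$ with zero diagonal is an EDM iff $B=-\frac12JDJ$ is positive semi-definite, and its embedding dimension is then $\operatorname{rank}B$.

**Proof of Theorem 3.1.** The gap vanishes iff $\pi=p$, that is, iff $\|z_i-z_j\|^2-d_{ij}$ depends only on $i$ for $j\ne i$. As observed in [1], symmetry makes this quantity a single constant $c$.

Adding $c(E_n-I_n)$ to $D$ adds $\frac c2J$ to $B$. The resulting matrix is therefore

- not an EDM if $c<-2\beta$;
- an EDM of embedding dimension $r$ if $c=-2\beta$;
- an EDM of embedding dimension $n-1$ if $c>-2\beta$.

For $q\le n-2$ only $c=-2\beta$ is possible. Realizations of one EDM are congruent, by a linear isometry if both lie on the sphere of radius $\rho$. This proves uniqueness and item 1.

If a realization lies on a sphere of radius $\rho$, its affine span cuts that sphere in a sphere of radius at most $\rho$, with equality when $r=q$. Conversely, place a spherical realization in $\mathbb R^r$ with its circumcentre at the origin. If $r<q$, a constant extra coordinate raises its norm to $\rho$. This proves item 2.

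If $n\le q+1$, every $c>-2\beta$ gives a Euclidean solution. For $D=0$, both a constant embedding and an inscribed regular simplex are spherical solutions. ∎

## Appendix B. Stability for arbitrary labels

In this appendix $\lesssim$ hides constants depending only on $(M,\lambda)$. Throughout, matrix norms are Frobenius norms unless stated otherwise, and

$$e_{ij}=\|z_i-z_j\|^2-\|y_i-y_j\|^2,\qquad\psi(t)=e^t-1-t,\qquad\phi(t)=\frac{t^2}{1+|t|}.$$

### B.1 From the gap to distances

The function $\phi$ is even and convex, and lies between $\frac12\min(t^2,|t|)$ and $\min(t^2,|t|)$. We use the elementary inequalities

$$\phi(s+t)\le2\phi(s)+2\phi(t),\qquad|t|\le\sqrt{\phi(t)}+\phi(t),\qquad\tfrac12\phi(t)\le\psi(t)\le\tfrac12t^2e^{\max(t,0)}.\tag{1}$$

We have $\pi_{ij}/p_{ij}=e^{c_i-e_{ij}}$ for some numbers $c_i$. Since the rows of $p$ and $\pi$ sum to one,

$$g_i=\sum_{j\ne i}p_{ij}\psi(c_i-e_{ij})=\min_{c\in\mathbb R}\sum_{j\ne i}p_{ij}\psi(c-e_{ij}).\tag{2}$$

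The second equality holds because the sum is convex in $c$, with zero derivative at $c_i$.

If the weights $u$ and $u'$ each sum to zero, expanding the squares gives, for any $c$,

$$\Big\langle\sum_iu_iz_i,\sum_ju'_jz_j\Big\rangle-\Big\langle\sum_iu_iy_i,\sum_ju'_jy_j\Big\rangle=\frac c2\sum_iu_iu'_i-\frac12\sum_{i\ne j}u_iu'_j(e_{ij}-c).\tag{3}$$

The next two lemmas concern any family of $N$ pairs $(y_i,z_i)$. For such a family, put $\bar e=N^{-2}\sum_{i,j}|e_{ij}|$ and $\bar\phi=N^{-2}\sum_{i,j}\phi(e_{ij})$.

**Lemma B.1 (Additive constant).** *Let $N\ge q+2$ and let $c_1,\dots,c_N$ be real. Put*

$$\varepsilon=10\operatorname*{avg}_{i\ne j}\phi(e_{ij}-c_i),\qquad\nu=\frac{4(q+1)N}{N-1-q}.$$

*Then the mean $c$ of the $c_i$ satisfies $\operatorname{avg}_{i\ne j}\phi(e_{ij}-c)\le\varepsilon$ and $|c|\le\sqrt{\nu\varepsilon}+\nu\varepsilon$. Consequently $\bar e\le2(\sqrt{\nu\varepsilon}+\nu\varepsilon)$ and $\bar\phi\le10\nu\varepsilon$.*

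*Proof.* Since $e_{ij}=e_{ji}$, (1) gives $\operatorname{avg}_{i\ne j}\phi(c_i-c_j)\le4\varepsilon/10$. By Jensen's inequality, $\operatorname{avg}_i\phi(c_i-c)\le4\varepsilon/10$. Another use of (1) gives the first claim.

Let $s=\min(N,2q+2)$ and $k=s-1-q$, so that $s^2/k\le\nu$. By averaging, some set of $s$ indices also satisfies $\operatorname{avg}_{i\ne j}\phi(e_{ij}-c)\le\varepsilon$. Restrict to that set.

The vectors $u\in\mathbb R^s$ with $\sum u_i=0$ and $\sum u_iz_i=0$ contain a subspace of dimension $k$. Let $\Pi$ be its orthogonal projector. Summing (3), with $u'=u$, over an orthonormal basis of the subspace gives

$$ck\le\sum_{i\ne j}\Pi_{ij}(e_{ij}-c)\le\sqrt{k\,s^2\varepsilon}+s^2\varepsilon.$$

The last step uses (1), Cauchy–Schwarz, $\|\Pi\|^2=k$ and $|\Pi_{ij}|\le1$. Hence $c\le\sqrt{\nu\varepsilon}+\nu\varepsilon$. Exchanging the roles of $y$ and $z$ bounds $-c$. The last two claims follow from (1), using $\nu\ge1$ and $\phi(c)\le4\nu\varepsilon$. ∎

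### B.2 From distances to positions

**Lemma B.2.** *For an $(M,\lambda)$-regular family, $\operatorname{Err}\lesssim\bar e$. If $q=\ell$, then $\operatorname{Err}\lesssim\bar\phi$.*

*Proof.* Centre the $y_i$ and the $z_i$. Let $\Sigma$ be the covariance of the labels, and put $\hat y_i=\Sigma^{-1}y_i$, so that $\|\hat y_i\|\lesssim1$. Let $A=\frac1N\sum_iz_i\hat y_i^\top$. By (3) with $c=0$,

$$A^\top A-I=-\frac1{2N^2}\sum_{i,j}e_{ij}\hat y_i\hat y_j^\top.$$

Write $A=\Omega S$ with $\Omega^\top\Omega=I_\ell$ and $S\succeq0$. Then $\|S-I\|\le\|S^2-I\|\lesssim\bar e$. Since $\operatorname{Var}Z-\operatorname{Var}Y\le\bar e/2$,

$$\frac1N\sum_i\|z_i-\Omega y_i\|^2=\operatorname{Var}Z-\operatorname{Var}Y+2\operatorname{tr}\big((I-S)\Sigma\big)\lesssim\bar e.$$

Now let $q=\ell$. Jensen's inequality gives $\phi(\bar e)\le\bar\phi$, so the first bound suffices when $\bar e$ exceeds a fixed constant. We may thus assume $\bar e\le1$ and $\|S-I\|\le\frac12$.

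Put $\bar e_i=\frac1N\sum_j|e_{ij}|$. Expanding the squares gives

$$\frac1N\sum_je_{ij}\hat y_j=-2(S\Omega^\top z_i-y_i)+v,$$

with $v$ independent of $i$. Averaging over $i$ shows that $\|v\|\lesssim\bar e$. As $\Omega$ is now orthogonal, $\|z_i-\Omega y_i\|\lesssim\bar e_i+\bar e$. We also have

$$\|z_i\|^2\le\frac1N\sum_j\|z_i-z_j\|^2\le M+\bar e_i.$$

Use the first bound when $\bar e_i\le1$ and the second otherwise. This gives $\|z_i-\Omega y_i\|^2\lesssim\phi(\bar e_i)+\phi(\bar e)$. Average over $i$ and apply Jensen's inequality. ∎

### B.3 Extremal embeddings

**Lemma B.3 (Noise).** *Let the labels affinely span $\mathbb R^\ell$, and let $\ell<q\le n-2$. For every $0<t\le1$, some Euclidean embedding has $\Delta(Z)\le30t^2/\kappa$ and $\operatorname{Err}(Z)\ge t/(\ell+2)$.*

*Proof.* Let $Y$ be the centred $n\times\ell$ label matrix, and put $s=n-1-\ell$ and $k=q-\ell$. Let $P$ be the projector, of rank $s$, onto the orthogonal complement of $\mathbf 1$ and the columns of $Y$. Let $\Pi$ project onto a uniformly random $k$-dimensional subspace of the range of $P$. The matrix

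$$YY^\top+t(J-P)+\frac{ts}k\Pi$$

is positive semi-definite of rank $q$, so it is the Gram matrix of an embedding $Z$.

Let $v$ be the difference of the $i$th and $j$th basis vectors of $\mathbb R^n$. Then $e_{ij}\ge0$ and

$$e_{ij}-2t=t\Big(\frac sk\|\Pi v\|^2-\|Pv\|^2\Big).$$

The variable $\|\Pi v\|^2$ is $\|Pv\|^2$ times a $\mathrm{Beta}(\frac k2,\frac{s-k}2)$ variable, which has mean $k/s$ and variance $2k(s-k)/(s^2(s+2))$. Since $\|Pv\|^2\le2$ and $\kappa=ks/(s-k)$, we get $\mathbb E(e_{ij}-2t)^2\le8t^2/\kappa$. Taking $c=2t$ in (2) and using (1) gives $\mathbb E\Delta\le4e^2t^2/\kappa\le30t^2/\kappa$.

The projector $P$ annihilates every affine image of $Y$. Hence, for every $\Pi$, we have $\operatorname{Err}(Z)\ge\|PZ\|^2/n=ts/n\ge t/(\ell+2)$. ∎

For the dilation $Z=(1+t)Y$ with $0<t\le1$, we have $0\le e_{ij}\le3td_{ij}$. So (1) and (2) give

$$\Delta(Z)\le\frac{9t^2}{2n}\sum_{i\ne j}p_{ij}d_{ij}^2,\qquad\text{while}\qquad\operatorname{Err}(Z)=t^2\operatorname{Var}Y.\tag{4}$$

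**Proof of Theorem 3.3.** We have $p_{ij}\ge e^{-M}/(n-1)$. By (1) and (2), Lemma B.1 applies to the whole sample with $\varepsilon\le20e^M\Delta$.

If $q=\ell$, then $\nu\le4(\ell+2)^2$, and Lemma B.2 gives $\operatorname{Err}\lesssim\bar\phi\lesssim\Delta$. If $q>\ell$, then $q+1\le(\ell+2)(q-\ell)$ and $n\le(\ell+2)(n-1-\ell)$. Hence $\nu\le4(\ell+2)^2\kappa$, and $\operatorname{Err}\lesssim\bar e\lesssim\sqrt{\kappa\Delta}+\kappa\Delta$.

For the converse with $q=\ell$, use (4) with $t$ a small multiple of $\sqrt\delta$. For $q>\ell$, use Lemma B.3 with $t=\sqrt{\kappa\delta/30}$. Here $\kappa\ge1$, so $(1+\kappa)\delta\le\sqrt{2\kappa\delta}$. ∎

## Appendix C. Stability at every bandwidth and temperature

We fit an affine map to each small patch of labels and blend these maps into one map $f$. A small gap makes $f$ nearly isometric and, when $q=\ell$, injective on most of its domain. We first show that these two properties suffice.

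### C.1 Rigidity without orientation

We use [12, Theorem 3.1] in the following form, which is trivial for $\ell=1$. For every cube $Q\subset\mathbb R^\ell$ and every $f\in W^{1,2}(Q;\mathbb R^\ell)$,

$$\min_{\Omega\in SO_\ell}\int_Q\|\nabla f-\Omega\|^2\le C(\ell)\int_Q\operatorname{dist}^2(\nabla f,SO_\ell).\tag{5}$$

**Lemma C.1.** *Let $f:Q\to\mathbb R^\ell$ be Lipschitz, and injective on a measurable set $G$. For a cube $P\subseteq Q$, put*

$$\mathcal E(P)=\int_P\operatorname{dist}^2(\nabla f,O_\ell)+|P\setminus G|.$$

*Then $\int_Q\|\nabla f-\Omega\|^2\le C(\ell)\,\mathcal E(Q)$ for some $\Omega\in O_\ell$.*

*Proof.* Call $P$ *mixed* if $\{\det\nabla f>0\}$ and its complement each fill at least a fraction $2^{-\ell-1}$ of $P$. We claim that mixed cubes satisfy $\mathcal E(P)\ge\eta|P|$, for some $\eta=\eta(\ell)>0$.

Suppose not. After rescaling, there are pairs $(f_k,G_k)$ on the open unit cube $P$ for which $P$ is mixed and the energy tends to zero. Subtract the means. A subsequence then converges weakly in $W^{1,2}$, and almost everywhere, to a map $F$. The squared distance to the set of matrices of operator norm at most 1 is convex. By weak lower semicontinuity, $F$ is 1-Lipschitz.

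The functions $\theta_k=\mathbf 1_{G_k}\min(1,|\det\nabla f_k|)$ tend to 1 in $L^1(P)$. For continuous, compactly supported $h\ge0$, injectivity and the area formula give

$$\int_Ph(f_k)\,\theta_k\le\int_{\mathbb R^\ell}h.$$

In the limit $\int_Ph(F)\le\int h$, so $|F^{-1}(B)|\le|B|$ for every open ball $B$.

Consider an open ball $B(x,t)\subset P$. The open set $F^{-1}(B(F(x),t))$ contains it and has no larger volume, so it lies in the closure of $B(x,t)$. Therefore $\|F(x)-F(x')\|\ge\|x-x'\|$ whenever $\|x-x'\|<\operatorname{dist}(x,\partial P)$. Thus $F$ preserves distances on small balls, and by connectedness $\nabla F$ is a constant $\Omega\in O_\ell$.

Since $\int_P\|\nabla f_k\|^2\to\ell=\|\Omega\|^2$, the gradients converge strongly. Then $\det\nabla f_k\to\det\Omega$ in measure, so $P$ is not mixed for large $k$. This contradiction proves the claim.

Let $V$ be the smaller of $\{\det\nabla f>0\}$ and its complement in $Q$. For almost every $x\in V$, the density of $V$ in the successive dyadic cubes containing $x$ starts at most at $\frac12$ and tends to 1. The parent of the first such cube with density above $\frac12$ is mixed. The maximal mixed dyadic cubes are disjoint and thus cover almost all of $V$, so $|V|\le\mathcal E(Q)/\eta$.

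After composing $f$ with a reflection if necessary, $\det\nabla f\ge0$ outside $V$. There the distances from $\nabla f$ to $SO_\ell$ and to $O_\ell$ agree. On $V$ they differ by at most 2. Now apply (5). ∎

### C.2 Patches

For the rest of this appendix, constants depend only on $(\ell,\Lambda)$, balls are closed, and $L_0$ is chosen last.

By a covering argument, a ball of radius $t\ge1$ contains at most $C_0t^\ell m$ labels. A unit ball centred on $\mathcal M$ at distance 2 from $y_i$ shows that $\sum_{k\ne i}w_{ik}\ge e^{-9}m$. Summing over annuli and enlarging $C_0$, we obtain

$$p_{ij}\ge\frac{e^{-d_{ij}}}{C_0m},\qquad\sum_{j\ne i}p_{ij}e^{d_{ij}/2}\le C_0.\tag{6}$$

Fix $K\ge3\ell+4$ so large that

$$C_0e^{-(K-2)^2/2}\le\alpha/2,\qquad\text{where }\alpha=(1+2e^{576}C_0K^\ell)^{-1}.\tag{7}$$

Let $(x_a)$ be a maximal 1-separated subset of $\mathcal M$. The cells $U_a=\mathcal M\cap B(x_a,1)$ cover $\mathcal M$ with bounded overlap, and each has measure $\asymp1$ (surface measure for the sphere). Hence $n\asymp m|\mathcal M|$. Likewise, a subcube or cap of fixed relative size contains $\asymp n$ labels, so $\operatorname{Var}Y\asymp L^2$. Put

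$$I_a=\{i:\|y_i-x_a\|\le3K\},\qquad\varepsilon_a=\frac1m\sum_{i\in I_a}g_i,\qquad\hat\varepsilon_a=\sum_{b:\,\|x_b-x_a\|\le2K}\varepsilon_b.$$

Bounded overlap gives

$$\sum_a\hat\varepsilon_a\lesssim|\mathcal M|\,\Delta.\tag{8}$$

Unit balls centred on $\mathcal M$ at distances $0,3,\dots,3(\ell+1)$ from $x_a$ are disjoint, so $(\ell+2)m\le|I_a|\lesssim m$. By (1), (2) and (6),

$$\operatorname*{avg}_{i\ne j\in I_a}\phi(e_{ij}-c_i)\lesssim\varepsilon_a.\tag{9}$$

A patch of a large sphere is nearly flat, so we thicken it. In the spherical case, attach to each pair $(y_i,z_i)$ the *copy* $(\theta y_i,\theta z_i)$, where $\theta=1-1/L$. For vectors of norm $L$,

$$\|sx-s'x'\|^2=ss'\|x-x'\|^2+(s-s')^2L^2.$$

So every squared-distance error in the enlarged family equals $e_{ij}$, $\theta e_{ij}$ or $\theta^2e_{ij}$.

**Lemma C.2.** *Let $t\in\{K,3K\}$. The labels in $B(x_a,t)$, together with their copies in the spherical case, are $(M,\lambda)$-regular for constants $M$ and $\lambda$. Consequently every affine map $T$ satisfies*

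$$\|\nabla T\|^2+\|Tx_a\|^2\lesssim\frac1m\sum_y\|Ty\|^2,$$

*where $y$ runs over this family.*

*Proof.* The family has bounded diameter and $\asymp m$ members. It suffices to find, for each unit vector $u$, a set of $m$ disjoint pairs whose projections on $u$ differ by at least $\frac14$.

On the sphere, if $|\langle u,x_a\rangle|\ge L/2$, pair the labels in $U_a$ with their copies.

In all other cases there is $x'\in\mathcal M\cap B(x_a,K-1)$ with $|\langle u,x'-x_a\rangle|\ge3$. On the cube, move by $3\sqrt\ell$ along the axis of the largest coordinate of $u$ in absolute value. On the sphere, move by arc length 4 along the tangential part of $u$, whose norm is at least $\sqrt3/2$. Then pair labels in $B(x_a,1)$ with labels in $B(x',1)$.

Finally, the variance of $Ty$ controls $\nabla T$, and its mean then controls $Tx_a$. ∎

Fix a smooth $\zeta\ge0$ that equals 1 on $B(0,1)$ and is supported in $B(0,2)$. On $\mathcal M$, put

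$$\chi_a(x)=\frac{\zeta(x-x_a)}{\sum_b\zeta(x-x_b)}.$$

In the spherical case, extend $\chi_a$ to be constant on rays from the origin. The first two derivatives of $\chi_a$ are bounded on $\mathcal M$. Given affine maps $T_a$, we put $f=\sum_a\chi_aT_a$. All gradients are taken in $\mathbb R^\ell$.

**Lemma C.3.** *Suppose that $\frac1m\sum_{y_i\in U_a}\|z_i-T_ay_i\|^2\lesssim\omega_a$, and that $\|f-T_a\|^2+\|\nabla f-\nabla T_a\|^2\lesssim\omega_a$ on $U_a$. Then, for every affine isometric embedding $T$,*

$$|\mathcal M|\operatorname{Err}(Z)\lesssim\sum_a\omega_a+\int_{\mathcal M}\big(\|f-T\|^2+\|\nabla f-\nabla T\|^2\big).$$

*Proof.* For $y_i,x\in U_a$,

$$\|z_i-Ty_i\|\le\|z_i-T_ay_i\|+\|T_ax-Tx\|+2\|\nabla T_a-\nabla T\|.$$

In the last two terms, replace $T_a$ by $f$ at the point $x$, at a cost of $O(\sqrt{\omega_a})$. Square, average over $x\in U_a$, and sum over $i$ and $a$. ∎

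### C.3 Proof of Theorem 3.5

**Step 1: local fits.** By (9) and Lemma B.1, the patch $I_a$ has $\bar\phi\lesssim\varepsilon_a$, and this remains true when copies are added. Lemmas B.2 and C.2 give a map $y\mapsto\Omega_ay+v_a$, with $\Omega_a\in O_\ell$, whose mean squared error on the patch and its copies is $O(\varepsilon_a)$. On the cube, let $T_a$ be this map.

On the sphere, the identity

$$\theta(z_i-\Omega_ay_i-v_a)-(\theta z_i-\Omega_a\theta y_i-v_a)=v_a/L$$

shows that $\|v_a\|^2/L^2\lesssim\varepsilon_a$. Let $T_a$ be the *linear* map $y\mapsto\Omega_ay+v_a\langle x_a,y\rangle/L^2$. On the patch and its copies, it differs from the previous map by at most $(3K+1)\|v_a\|/L$.

In both cases $T_a$ has mean squared error $O(\varepsilon_a)$, and $\|\nabla T_a-\Omega_a\|^2\lesssim\varepsilon_a$.

**Step 2: blending.** If $\|x_a-x_b\|\le2K$, both patches contain all labels in $B(x_a,K)$. Lemma C.2, applied to $T_a-T_b$, gives

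$$\|\nabla T_a-\nabla T_b\|^2+\|T_ax_a-T_bx_a\|^2\lesssim\varepsilon_a+\varepsilon_b.$$

On $V_a=\mathcal M\cap B(x_a,K+1)$, only such $b$ contribute to $f-T_a=\sum_b\chi_b(T_b-T_a)$. Hence

$$\|f-T_a\|^2+\|\nabla f-\nabla T_a\|^2+\|\nabla f-\Omega_a\|^2\lesssim\hat\varepsilon_a\quad\text{on }V_a.\tag{10}$$

In the spherical case, $f$ is positively homogeneous of degree one. It is Lipschitz on $\mathbb R^\ell$, with $f(0)=0$, and $\nabla f$ is constant on rays.

**Step 3: injectivity.** Call $a$ *good* if $\hat\varepsilon_a\le\eta$. Choose the constant $\eta<\alpha^2/4$ so small that, for good $a$:

- $\|\nabla f-\Omega_a\|\le\frac12$ on $V_a$;
- $\|f-T_a\|\le1$ on $U_a$, and $T_a$ is 2-Lipschitz;
- the set $S_a=\{i:y_i\in U_a,\ \|z_i-T_ay_i\|\le1\}$ has at least $m/2$ elements.

It follows that

$$\|z_i-f(x)\|\le6\qquad\text{for } i\in S_a,\ x\in U_a.\tag{11}$$

Let $G$ be the union of the good cells for the cube, and the union of the open rays through them for the sphere. We claim that $f$ is injective on $G$. Take two points of $G$ with the same image, and let $x\in U_a$ and $x'\in U_b$ be the corresponding points of $\mathcal M$, with $a$ and $b$ good.

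Suppose first that $\|x_a-x_b\|\le K$. Both points lie in $V_a$, or in the union of the open rays through $V_a$. This set is convex, and $\|\nabla f-\Omega_a\|\le\frac12$ on it, so the points coincide.

Suppose now that $\|x_a-x_b\|>K$. On the cube, $f(x)=f(x')$. On the sphere, $f(x)$ and $f(x')$ lie on one ray, and by (11) their norms are within 6 of $L$. In both cases $\|f(x)-f(x')\|\le12$. By (11), $\|z_i-z_j\|^2\le24^2=576$ for all $i\in S_a$ and $j\in S_b$.

Fix $i\in S_a$. The set $F_i=\{j:\|y_i-y_j\|>K-2\}$ contains $S_b$, and its complement has at most $C_0K^\ell m$ elements. Therefore

$$\sum_{j\in F_i}\pi_{ij}\ge\frac{(m/2)e^{-576}}{(m/2)e^{-576}+C_0K^\ell m}=\alpha.$$

By (6) and (7), $\sum_{j\in F_i}p_{ij}\le\alpha/2$. Pinsker's inequality gives $g_i\ge\alpha^2/2$. Summing over $S_a$ yields $\varepsilon_a\ge\alpha^2/4>\eta$, a contradiction. This proves the claim.

**Step 4: global rigidity.** By (8), the cells that are not good have total measure $O(|\mathcal M|\Delta)$. By (8) and (10), $\int_{\mathcal M}\operatorname{dist}^2(\nabla f,O_\ell)\lesssim|\mathcal M|\Delta$.

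Apply Lemma C.1 with $Q=\mathcal M$ for the cube and $Q=[-L,L]^\ell$ for the sphere. In the latter case, a nonnegative function that is constant on rays has comparable averages over $Q$ and $\mathcal M$. In both cases we obtain $\Omega\in O_\ell$ with

$$\int_{\mathcal M}\|\nabla f-\Omega\|^2\lesssim|\mathcal M|\,\Delta.$$

Hence some isometry $T$ with $\nabla T=\Omega$ satisfies $\int_{\mathcal M}\|f-T\|^2\lesssim L^2|\mathcal M|\Delta$. On the cube this is the Poincaré inequality. On the sphere it follows from Euler's identity $f(x)-\Omega x=(\nabla f(x)-\Omega)x$.

Lemma C.3 with $\omega_a=\hat\varepsilon_a$ gives $\operatorname{Err}(Z)\lesssim L^2\Delta$. Dividing by $\operatorname{Var}Y\asymp L^2$ proves the upper bound.

**Step 5: sharpness.** Let $t$ be a small multiple of $\sqrt\delta$. On the cube, use (4) and (6).

On the sphere, put $z_i=L\Phi_t(y_i/L)$, where $\Phi_t(x)=A_tx/\|A_tx\|$ and $A_t=\operatorname{diag}(1+t,1,\dots,1)$. The map $\Phi_t-\mathrm{id}$ is $O(t)$-Lipschitz on the unit sphere, so $|e_{ij}|\lesssim td_{ij}$. By (1), (2) and (6), $\Delta\lesssim t^2$.

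The images of the two points $(1,\pm1,0,\dots,0)/\sqrt2$ are at distance $2/\sqrt{1+(1+t)^2}$, whose derivative at $t=0$ is $-1/\sqrt2$. By continuity, for small $t$, $\Phi_t$ shortens by at least $t/2$ all distances between two fixed caps around these points. The corresponding caps of $\mathcal M$ supply $\asymp n$ disjoint pairs of labels. Each pair has $\|z_i-Ty_i\|+\|z_j-Ty_j\|\ge tL/2$ for every isometry $T$. Hence $\operatorname{Err}(Z)\gtrsim t^2L^2$. ∎

### C.4 Proof of Theorem 3.6

**Upper bound.** Put $\gamma_a=\sqrt{\varepsilon_a}+\varepsilon_a$ and $\omega_a=\sqrt{q\varepsilon_a}+q\varepsilon_a$. Since $|I_a|\ge3m\ge2q+2$, Lemma B.1 applies to $I_a$ with $\nu\le8(q+1)$. By (9), its constant $c$ satisfies

$$|c|\lesssim\omega_a\le m\gamma_a,\qquad\operatorname*{avg}_{i\ne j\in I_a}|e_{ij}-c|\lesssim\gamma_a.$$

Consequently both sides of (3) are $O(\gamma_a)$ whenever $u$ and $u'$ sum to zero, are supported in $I_a$, and have entries $O(1/m)$.

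Let $T_a$ be the least-squares affine fit of $z_i$ on $y_i$, over the $N$ labels in $B(x_a,K)$. Its mean squared error is $O(\omega_a)$, by comparison with the isometry that Lemma B.2 provides on $I_a$. If $\bar y$ and $\Sigma$ are the mean and covariance of these labels, then

$$T_ax=\sum_iu_i(x)z_i,\qquad u_i(x)=\frac{1+\langle x-\bar y,\Sigma^{-1}(y_i-\bar y)\rangle}N.$$

We have $\sum_iu_i(x)=1$ and $\sum_iu_i(x)y_i=x$. By Lemma C.2, $u_i$ and $\nabla u_i$ are $O(1/m)$ on $B(x_a,2K)$.

Applying (3) to the partial derivatives of $u$ gives $\|\nabla T_a^\top\nabla T_a-I\|\lesssim\gamma_a$. Since $(s-1)^2\le|s^2-1|$ for $s\ge0$, the squared distance from $\nabla T_a$ to $\mathcal O=\{\Omega\in\mathbb R^{q\times\ell}:\Omega^\top\Omega=I\}$ is $O(\gamma_a)$.

Let $\|x_a-x_b\|\le2K$. The vector $T_ax_a-T_bx_a$ and each column of $\nabla T_a-\nabla T_b$ have the form $\sum_iu_iz_i$, with weights $O(1/m)$ supported in $I_a$ that satisfy $\sum u_i=0$ and $\sum u_iy_i=0$. By (3), their squared norms are $O(\gamma_a)$. Therefore, on $U_a$,

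$$\|f-T_a\|^2+\|\nabla f-\nabla T_a\|^2+\|\nabla^2f\|^2+\operatorname{dist}^2(\nabla f,\mathcal O)\lesssim\gamma_a.\tag{12}$$

Put $\gamma=\sqrt\Delta+\Delta$. By (8) and Cauchy–Schwarz,

$$\sum_a\gamma_a\lesssim|\mathcal M|\gamma,\qquad\sum_a\omega_a\lesssim|\mathcal M|\big(\sqrt{q\Delta}+q\Delta\big).$$

We apply the Poincaré inequality coordinatewise, so its constant does not depend on $q$. The mean $\bar A$ of $\nabla f$ satisfies $\int_{\mathcal M}\|\nabla f-\bar A\|^2\lesssim L^2|\mathcal M|\gamma$. Together with (12), this gives $\operatorname{dist}^2(\bar A,\mathcal O)\lesssim L^2\gamma$, so we may replace $\bar A$ by some $\Omega\in\mathcal O$.

A second use of the Poincaré inequality gives $T$ with $\nabla T=\Omega$ and $\int_{\mathcal M}\|f-T\|^2\lesssim L^4|\mathcal M|\gamma$. Lemma C.3 completes the upper bound.

**Lower bound.** Since $n\ge2q+2$, we have $q/(\ell+1)\le\kappa\le2q$. Lemma B.3 with $t=\sqrt{\kappa\delta/30}$ gives gap at most $\delta$ and error $\gtrsim\sqrt{q\delta}$. It remains to obtain error $\gtrsim L^4\sqrt\delta$.

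For $0<t\le1/L$, replace the first coordinate $x$ of each label by the pair $\big(t^{-1}\sin tx,\ t^{-1}(1-\cos tx)\big)$. If the first coordinates of $y_i$ and $y_j$ differ by $\xi$, then

$$0\le-e_{ij}\le t^2\xi^4/12\le d_{ij}/12.$$

By (1), (2) and (6), $\Delta\lesssim t^4$.

The new coordinate is $tL^2h_s(x/L)$, where $s=tL\in(0,1]$ and $h_s(x)=(1-\cos sx)/s^2$. Put $h_0(x)=x^2/2$. Then $\operatorname{Err}(Z)\ge t^2L^4R$, where $R$ is the mean squared residual of the best affine fit to $y\mapsto h_s(y_1)$ under the empirical measure of the points $y_i/L$.

The residual $R$ is bounded below for large $L$. Otherwise, take a sequence with $L\to\infty$ and $R\to0$, along which $s$ converges and the measures converge weakly. The limit measure has full support in $[0,1]^\ell$, so its covariance is invertible and the residuals converge. The limiting function $h_s$ would then be affine, which is false.

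Taking $t$ to be a small multiple of $\delta^{1/4}$ gives $\Delta\le\delta$ and $\operatorname{Err}(Z)\gtrsim L^4\sqrt\delta$. ∎

## Appendix D. Weights that cannot be realized

**Proof of Corollary 3.7.** Constants in this proof are absolute, and primes refer to $w'$. Put $u=\log(p'_{ij}/p_{ij})$, so that $|u|\le2s$, and put $t=\log(\pi_{ij}/p'_{ij})$. By (1),

$$\psi(t+u)=e^u\psi(t)+(e^u-1)t+\psi(u)\lesssim\psi(t)+s^2.$$

Multiplying by $p_{ij}\le e^2p'_{ij}$ and summing gives $\Delta(Z)\lesssim\Delta'(Z)+s^2$. An embedding with $\pi=p$ has $t=-u$, hence $\Delta'\lesssim s^2$. So the given $Z$ has $\Delta'(Z)\lesssim\delta+s^2$. ∎

**Proof of Corollary 3.8.** Constants now depend only on $(M,\lambda)$. Centre the labels, so that $\|y_i\|^2\le M\le\rho^2$. The embedding $z_i=(y_i,\sqrt{\rho^2-\|y_i\|^2},0,\dots,0)$ has $0\le e_{ij}\le M^2/\rho^2=2M^2\tau$. By (1) and (2), $\min\Delta\lesssim\tau^2$. Since $\kappa\le2q$, Theorem 3.3 gives the bound on minimizers.

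For the lower bound, take any spherical $Z$. Let $c$ and $\varepsilon\lesssim\Delta(Z)$ be given by Lemma B.1. Let $h_i$ be the residuals that define $\sigma$. Then $|h_i|\lesssim1$ and

$$\sum_ih_i=0,\qquad\sum_ih_iy_i=0,\qquad\frac1n\sum_ih_i\|y_i\|^2=\frac1n\sum_ih_i^2=\sigma^2.$$

Since $\sigma\lesssim1$ and $\tau\le1$, we may assume $\varepsilon\le1$. As $\nu\le8(q+1)\le4n$, we then have $|c|/n\lesssim\sqrt\varepsilon$.

Put $v=\frac1n\sum_ih_iz_i$. By (3), (1) and Cauchy–Schwarz,

$$\|v\|^2\lesssim\sigma^2\sqrt\varepsilon+\varepsilon.$$

Let $\bar z$ be the mean of the $z_i$. Since all $z_i$ have norm $\rho$,

$$\frac1{n^2}\sum_{i\ne j}h_i(e_{ij}-c)=-2\langle v,\bar z\rangle-\sigma^2.$$

Thus $\sigma^2\lesssim\rho\|v\|+\sigma\sqrt\varepsilon+\varepsilon$. Squaring and multiplying by $\tau$ gives $\sigma^4\tau\lesssim\sigma^2\sqrt\varepsilon+\varepsilon$. Whichever term on the right is larger, $\varepsilon\gtrsim\sigma^4\tau^2$. ∎
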